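\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{A lattice of coupled random energy landscapes:\\
Kauzmann transition and a Vogel--Fulcher lower bound\\ in three and more dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We place a random energy model with $Q$ states at every site of $\Z^d$, $d\ge3$, and couple nearest neighbours by independent Gaussian energies which carry a small, fixed fraction of the total variance. For $Q$ large but finite, and in a fixed temperature range around the mean-field freezing point, we prove that the infinite system has an ideal glass transition. At a temperature $T_K>0$ the configurational entropy $s_c$ vanishes and the overlap order parameter jumps, without latent heat. The mosaic (point-to-set) length $\xi$ equals $(\ln Q)/s_c$ up to constant factors. It is finite above $T_K$ and diverges at least as fast as $1/(T-T_K)$. Near $T_K$ the relaxation time of the Glauber dynamics obeys $c\,\xi^{d-2}\le\ln\tau/\ln Q\le C\xi^{d-1}$. In three dimensions it therefore diverges at least as fast as the Vogel--Fulcher law. A matching upper bound on $\xi$ is obtained only outside a window above $T_K$, whose width tends to zero as $Q\to\infty$.
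\end{abstract}

\noindent PACS numbers 64.70.Q-, 75.10.Nr

\section{Introduction}

In the picture of viscous liquids proposed by Goldstein \cite{Gold}, a small region of the sample is a point moving in a rugged energy landscape. Derrida's Random Energy Model (REM) \cite{REM} shows what such a landscape can do. Its entropy runs out at a positive temperature, just as Kauzmann's extrapolation of calorimetric data suggests \cite{Kau}. Fyodorov and Bouchaud \cite{FB}, building on \cite{CLD}, argued that this freezing and its hierarchical generalisations need no infinite dimensional space: they occur for one particle in a Euclidean potential with logarithmic correlations (see \cite{AZ} for rigorous results). They closed by confronting their construction with an argument of Moore \cite{Moore}, according to which phases of the REM type do not survive in finite dimension.

The potential of \cite{FB} is correlated across the whole sample and acts on a single particle. In a glass, every region has its own landscape and interacts only with its neighbours. For this situation the random first order transition theory \cite{KTW,BB}, which descends from the work of Adam and Gibbs \cite{AG}, makes three predictions. The configurational entropy should vanish at a temperature $T_K>0$. A static ``mosaic'' length should diverge there as an inverse power of that entropy. The relaxation time should grow exponentially in a power of that length, which would explain the empirical Vogel--Fulcher law $\ln\tau\propto1/(T-T_K)$. It has long been disputed whether any short-range system in three dimensions behaves in this way, or whether fluctuations always turn the transition into a crossover.

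In this paper we exhibit a system which does. It has nearest-neighbour interactions and independent Gaussian disorder with a translation invariant law. We need $d\ge3$, a large but fixed number of states per site, and bond energies which are a small fixed fraction of the site energies. We prove that there is a Kauzmann temperature, and that the mosaic length is inversely proportional to the configurational entropy all the way down to it. We also prove that the relaxation time is finite above $T_K$ and diverges at least as fast as the Vogel--Fulcher law. To our knowledge these properties had not been established for any finite-range model.

The paper is organised as follows. Sect.~\ref{s2} defines the three quantities and recalls what is known about them. Sect.~\ref{s3} introduces the model, states the results and proves them. Sect.~\ref{s4} discusses their meaning and lists what remains open. Two multiscale estimates are proved in the Appendices.

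\section{Glassy thermodynamics in finite dimension}\label{s2}

\subsection{General discussion}

Consider spins $\sigma_v\in\{1,\dots,Q\}$ on the torus $\TT=(\Z/L\Z)^d$. We take $L$ to be a power of two and put $N=L^d$ and $M=\ln Q$. Let $\mu$ be a Gibbs measure at temperature $T$ which depends on quenched disorder $g$. Throughout, $\sigma$ is a \emph{reference configuration} drawn from $\mu$, and $\PP,\E$ refer to the joint law of $(g,\sigma)$. The overlap $R_U(\sigma,\sigma')$ is the fraction of sites of $U$ at which $\sigma$ and $\sigma'$ agree, and $R=R_\TT$.

The number of states is measured by the Franz--Parisi potential \cite{FP},
\begin{equation}
V(q)=\limsup_{L\to\infty}\,-\frac1N\,\E\ln\mu\{\sigma':R(\sigma,\sigma')\ge q\},\qquad s_c=V(1/2).
\end{equation}
We call $s_c$ the \emph{configurational entropy}. It is the exponential rate at which the Gibbs weight of the valley around a typical configuration decays. This definition requires no prior notion of a metastable state.

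The static length is defined as in \cite{BB,MS}. Take a cube $B$ of side $\ell$, the \emph{cavity}, and let $\mu_B^\sigma$ be $\mu$ conditioned to equal $\sigma$ outside $B$. Put
\begin{equation}
q_\ell=\lim_{L\to\infty}\E\sum_{\sigma'}\mu^\sigma_B(\sigma')R_B(\sigma,\sigma'),\qquad \xi=\min\{\ell\ge1:q_\ell\le1/2\},
\end{equation}
with $\min\emptyset=\infty$. For our model the limit exists, see Sect.~\ref{s32}. We call $\xi$ the \emph{mosaic length}.

Finally, let $\sigma(t)$ be the Glauber dynamics started from $\sigma$, in which each spin is redrawn at rate one from its conditional law. The autocorrelation function and the \emph{relaxation time} are
\begin{equation}
\Phi(t)=\limsup_{L\to\infty}\E R(\sigma(0),\sigma(t)),\qquad \tau=\inf\{t:\Phi(t)\le1/2\}.
\end{equation}
By reversibility $\Phi$ is non-increasing.

Montanari and Semerjian \cite{MS} proved general inequalities of the form $c\,\xi\le\tau\le\exp(C\xi^d)$. These do not say whether $\xi$ diverges, and they do not force activated dynamics. A discontinuous arrest with super-Arrhenius slowing down is known rigorously for certain kinetically constrained models \cite{TB}, but their equilibrium measure is a product measure. Recent rigorous work on glassy order in lattice spin glasses treats power-law interactions \cite{LR}, or local overlaps in the limit $d\to\infty$ \cite{EAloc}.

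\subsection{Random energy models on a lattice}\label{s22}

The mosaic length has been computed in the Kac limit, where the interaction range tends to infinity first \cite{FM}. Franz, Parisi and Ricci-Tersenghi \cite{FPR} studied a chain of REMs, in which $Q\to\infty$ plays the role of that limit. Being one-dimensional, their chain has no transition at finite $Q$. There is numerical evidence for a transition in a hierarchical REM \cite{HREM}. For nearest-neighbour models of the kind considered here, the Migdal--Kadanoff analysis of Angelini and Biroli \cite{AB} gives a lower critical dimension above four for all $Q$, and hence only an avoided transition in $d=3$.

The qualitative argument in favour of a transition runs as follows. By leaving the reference state, a cavity gains an entropy of order $s_c\ell^d$ and pays a mismatch cost of order $M\ell^{d-1}$. This suggests $\xi\sim M/s_c$. Disorder adds fluctuations of order $\sqrt{M\ell^d}$. These act on the overlap like a random field \cite{BCTT}, and should be harmless for $d\ge3$.

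To turn this into a proof we have to deal with three difficulties. No symmetry exchanges high and low overlap. The law of the random field involves the unknown Gibbs measure. Lastly, any error proportional to the volume, however small, is fatal when $\xi\to\infty$, so the bulk terms must cancel exactly.

\section{A lattice of random landscapes}\label{s3}

\subsection{Definition of the model and results}

To each site $v$ attach a table $g_v$ of $Q$ numbers, and to each bond $e=(u,v)$ a table $g_e$ of $Q^2$ numbers. All entries are independent standard Gaussians. The energy is
\begin{equation}\label{model}
\mathcal H(\sigma)=-\sqrt{2\ln Q}\,\Big[\sqrt{1-\kappa}\sum_v g_v(\sigma_v)+\sqrt{\kappa/d}\sum_{e=(u,v)}g_e(\sigma_u,\sigma_v)\Big],
\end{equation}
and $\mu(\sigma)=Z^{-1}e^{-\mathcal H(\sigma)/T}$. Thus each site carries a REM, and $\kappa$ is the fraction of the variance carried by the bonds. A single REM with the same number of configurations and the same variance would freeze at $T=1$.

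\medskip\noindent\textbf{Standing assumptions.} We fix $d\ge3$ and $0<\kappa\le10^{-3}$, and consider $T\in[0.9,2]$. Positive constants $c,C$ depend only on $d$ and $\kappa$ unless other arguments are shown. The theorems hold for all $Q\ge Q_0(d,\kappa)$. The numbers $\eps_Q$ depend only on $Q,d,\kappa$ and tend to zero as $Q\to\infty$.

\begin{theorem}[Kauzmann transition]\label{T1}
There is a temperature $T_K$, with $|T_K-1|\le\eps_Q$, such that:
\begin{enumerate}
\item[(a)] $s_c=0$ at $T_K$ and on $[0.9,1-\eps_Q]$, whereas $0<s_c\le CM(T-T_K)$ for $T>T_K$;
\item[(b)] $\inf_\ell q_\ell\ge1-\eps_Q$ whenever $s_c=0$, whereas $\limsup_{\ell\to\infty}q_\ell\le\eps_Q$ whenever $s_c>0$;
\item[(c)] the entropy per site is a Lipschitz function of $T$, so there is no latent heat.
\end{enumerate}
\end{theorem}

\begin{theorem}[Mosaic length]\label{T2}
For all $T\in[0.9,2]$, with the convention $1/\infty=0$,
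\begin{equation}\label{mosaic}
cM/\xi\le s_c\le CM/\xi .
\end{equation}
For $T>T_K$ we have $c/(T-T_K)\le\xi<\infty$. For $T\ge T_K+\eps_Q$ we also have $\xi\le C/(T-T_K)$.
\end{theorem}

\begin{theorem}[Activated relaxation]\label{T3}
The time $\tau$ is finite if and only if $s_c>0$. For $T_K<T\le T_K+c$,
\begin{equation}
cM\xi^{d-2}\le\ln\tau\le CM\xi^{d-1},\qquad\text{and hence}\qquad \tau\ge\exp\frac{c\ln Q}{(T-T_K)^{d-2}} .
\end{equation}
\end{theorem}

The proof revolves around one number $u_\ell$. It measures, per unit area, the entropy which a cavity loses because its boundary is frozen. We first establish a positive surface tension between regions of high and low overlap. From this we deduce that a cavity remains close to the reference if $u_\ell$ is small, and that somewhat larger cavities forget the reference if it is not. Finally, $u_\ell$ varies with temperature at a rate of at most $C\ell$.

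\subsection{The landscape seen from an equilibrium configuration}\label{s32}

Write $H=-\mathcal H/T=\sum_\alpha\lambda_\alpha g_\alpha(\sigma)$, where $\alpha$ runs over sites and bonds. The amplitude $\lambda_\alpha$ is $\sqrt a$ on sites and $\sqrt b$ on bonds, with
\[
A=2M/T^2,\qquad a=(1-\kappa)A,\qquad b=\kappa A/d .
\]
Permuting the $Q$ labels separately at each site acts transitively on configurations and permutes the entries of $g$. Call $F(g,\sigma)$ \emph{invariant} if this joint action leaves it unchanged. Call a random variable $X$ \emph{$K$-subgaussian} if $\E e^{\theta X}\le e^{\theta^2K^2/2}$ for all real $\theta$.

The next lemma combines log-concavity, given the sample, with transitivity. The same combination appears in the recent works \cite{BM,CHI,EAlarge}.

\begin{lemma}\label{conc}
For any choice of amplitudes, if $F$ is invariant and $K$-Lipschitz in $g$, then $F-\E F$ is $K$-subgaussian.
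\end{lemma}

\begin{proof}
Given $\sigma$, the density of $g$ is proportional to $\exp(-|g|^2/2+H(\sigma)-\ln Z)$. As functions of $g$, $H(\sigma)$ is linear and $\ln Z$ is convex. So minus the logarithm of this density has Hessian at least the identity. Under such a measure, centred $K$-Lipschitz functions are $K$-subgaussian, by the Bakry--\'Emery criterion and Herbst's argument \cite{Led}. By invariance and transitivity, the conditional law of $F$ does not depend on $\sigma$.
\end{proof}

We shall mostly apply this to functions of the form
\begin{equation}\label{lip}
\ln\sum_{\omega\in\mathcal A}e^{H(\omega)-H(\sigma)} .
\end{equation}
Here $\mathcal A$ is a non-empty set of configurations equal to $\sigma$ off a set $U$, defined in terms of where they agree with $\sigma$. Such a function is invariant and depends only on the tables touching $U$. Its gradient in the table $\alpha$ has norm at most $2\lambda_\alpha$, so it is $C\sqrt{M|U|}$-Lipschitz. Define
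\[
h(U)=-\ln\mu(\sigma_U\mid\sigma_{U^c}),\qquad m(U)=-\ln\mu(\sigma_U)=h(\TT)-h(U^c).
\]
The function $h(U)$ has the form (\ref{lip}). For a cube $B$ of side $\ell$, put
\begin{equation}
s=\frac{\E h(\TT)}N,\qquad s_\ell=\frac{\E h(B)}{\ell^d},\qquad u_\ell=\frac{\ell\,(s-s_\ell)}M .
\end{equation}
So $s$ is the entropy per site of the whole system and $s_\ell$ is that of a cavity.

These quantities, and $q_\ell$, converge as $L\to\infty$. Indeed, let $O$ be a local invariant Lipschitz function, with translates $O_z$. By Jensen's inequality and Lemma~\ref{conc},
\[
\theta\,\E O\le N^{-1}\E\ln\mu\big(e^{\theta\sum_zO_z}\big)\le\theta\,\E O+C(O)\theta^2 .
\]
The middle term is a difference of two finite-range free energies, so it converges. Letting $\theta\downarrow0$ shows that $\E O$ converges. For $s$ we use $Ns=\E\ln Z-\E H(\sigma)$. We keep the same symbols for the limits. Finite-volume values are meant in Sect.~\ref{s33} and in the Appendices.

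\begin{lemma}\label{basic}
We have $|ds/dT|\le CM$ and $|ds_\ell/dT|\le CM$, so that $u_\ell$ is $C\ell$-Lipschitz in $T$. Moreover $s\ge M(1-T^{-2})$ and $q_\ell\ge1-T$.
\end{lemma}

\begin{proof}
Let $\beta=1/T$, and let $F$ be either $h(\TT)$ or $\ell^{-d}\sum_zh(B+z)$. Then $F$ is $C\sqrt{MN}$-Lipschitz and $\E\,\partial_\beta F=0$. Hence $d\,\E F/d\beta=-\E\,\mathrm{Cov}_\mu(F,\mathcal H)$. Lemma~\ref{conc} gives $\mathrm{Var}\,F\le CMN$ and $\mathrm{Var}\,\mathcal H(\sigma)\le2MN$, and the first claim follows. The second variance bound holds for all $\beta\ge0$ and gives $ds/d\beta\ge-2M\beta$. Since $s=M$ at $\beta=0$, we get $s\ge M(1-\beta^2)$.

Let $\bar q$ be the mean overlap of two independent samples of $\mu$. Two samples which differ at a site also differ on every bond at that site. So Gaussian integration by parts gives $\E H(\sigma)\ge NA(1-\bar q)$. On the other hand $\E\max H\le N\sqrt{2MA}=NAT$. Thus $\bar q\ge1-T$, and $q_\ell\ge\bar q$ by Jensen's inequality.
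\end{proof}

\subsection{Surface tension}\label{s33}

\begin{lemma}\label{site}
Let the site amplitudes be $\sqrt a$ and the bond amplitudes be arbitrary in $[0,\sqrt b]$. For large $Q$, two independent Gibbs samples differ at any given site with disorder-averaged probability at least $x:=0.85$.
\end{lemma}

\begin{proof}
Condition on the tables not touching the site $v$. The law of $\sigma_v$ is proportional to $\exp(\sqrt a\,g_v(i)+y_i)$. Here $y_i$ is a function of the tables of the bonds at $v$, with Lipschitz constant $\sqrt{2db}=\sqrt{2\kappa A}$. Its mean does not depend on $i$, so we may take it to be zero.

The function $\psi(r)=\E\ln\sum_i\exp(r\sqrt a\,g_v(i)+y_i)$ is convex. By integration by parts, $\psi'(1)/a$ is the required probability. Annealing gives $\psi(0.9)\le M+0.81a/2+\kappa A$. Jensen's inequality in $y$ and the free energy of the REM \cite{REM,Bov} give
\[
\psi(1)\ge M+\frac a2-\frac12\big(\sqrt a-\sqrt{2M}\big)_+^2-o(M)\ge M+\frac a2-\frac A{200}-o(M),
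\]
since $T\ge0.9$. Therefore $\psi'(1)\ge10[\psi(1)-\psi(0.9)]\ge0.95a-0.06A-o(M)\ge xa$.
\end{proof}

For $\Lambda\subset\TT$, let $\partial\Lambda$ be the set of bonds joining $\Lambda$ to its complement. Let $H_\Lambda$ be the sum of the terms of $H$ inside $\Lambda$, and $H_{\partial\Lambda}$ the sum of those on $\partial\Lambda$. Let $Z_\Lambda$ be the partition function of $H_\Lambda$, and put
\[
Y(\Lambda)=\ln Z_\Lambda-H_\Lambda(\sigma)-H_{\partial\Lambda}(\sigma).
\]
The next bound has exactly the right volume term for every shape, although we do not know the value of $s$.

\begin{lemma}\label{tension}
For large $Q$ and every $\Lambda$, $\;\E Y(\Lambda)\le s|\Lambda|-0.6\,b\,|\partial\Lambda|$. Moreover $Y(\Lambda)-Y(\Lambda')$, once centred, is $C\sqrt{M|\Lambda\triangle\Lambda'|}$-subgaussian.
\end{lemma}

\begin{proof}
Let $U=\Lambda^c$ and $n=|\partial\Lambda|$. Raise the variance of the bonds of $\partial\Lambda$ from $0$ to $b$. Integration by parts and Lemma~\ref{site} give
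\begin{equation}\label{glue}
\E\ln Z\ge\E\ln Z_\Lambda+\E\ln Z_U+xbn/2 .
\end{equation}

Next we bound $\E\ln Z_U$ from below by an entropy argument of Shearer's type \cite{Sh}. Order the tables uniformly at random. Let $\rho_\alpha$ be the mutual information $I(\sigma;g_\alpha\mid\text{earlier tables})$, averaged over the order. By symmetry it takes one value $\rho_0$ on sites and one value $\rho_1$ on bonds. As $\sigma$ is marginally uniform, the chain rule gives $\rho_0+d\rho_1=M-s$.

The tables are independent, so conditioning on more of them can only increase $I(\sigma;g_\alpha\mid\cdot)$. The relative entropy of a law with respect to the standard Gaussian is at least half its squared mean. Hence
\[
\rho_1\ge I(\sigma;g_e)\ge\tfrac12\big(\E g_e(\sigma)\big)^2\ge x^2b/2 ,
\]
again by integration by parts and Lemma~\ref{site}. Let $g_U$ be the tables inside $U$, which contains $d|U|-n/2$ bonds. The chain rule and the same monotonicity give $I(\sigma_U;g_U)\le(M-s)|U|-\rho_1n/2$. So the entropy of $\sigma_U$ given $g_U$ is at least $s|U|+x^2bn/4$. By the Gibbs variational principle,
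\[
\E\ln Z_U\ge\E H_U(\sigma)+s|U|+x^2bn/4 .
\]
Insert this and $\E\ln Z=\E H(\sigma)+sN$ in (\ref{glue}). Since $x/2+x^2/4>0.6$, the first claim follows.

For the increments of $H_\Lambda(\sigma)+H_{\partial\Lambda}(\sigma)$ we apply Lemma~\ref{conc} directly. Up to additive constants, $\ln Z_\Lambda$ and $\ln Z_{\Lambda'}$ are the values of $\ln Z$ at two amplitude vectors $\lambda,\lambda'$ with $|\lambda-\lambda'|^2\le CM|\Lambda\triangle\Lambda'|$. Their difference is the integral, along the segment from $\lambda'$ to $\lambda$, of the Gibbs average of $\sum_\alpha(\lambda_\alpha-\lambda'_\alpha)g_\alpha(\cdot)$. At each point of the segment, Lemma~\ref{conc} shows that this sum, evaluated at a sample and centred, is $|\lambda-\lambda'|$-subgaussian. By Jensen's inequality the property survives both averages.
\end{proof}

We now need bounds which hold for many sets at once. Fix a cube $B$ of side at most $L/2$, regarded also as a subset of $\Z^d$, and a number $K_0$. Call a non-empty set $\Lambda\subset B$ \emph{tame} if some lattice path of length at most $K_0|\partial\Lambda|$, starting from a fixed corner of $B$, touches every bond of $\partial\Lambda$.

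Fix an origin $z\in\TT$. For each power of two $w\le L$, divide $\TT$ into blocks of side $w$ aligned with $z$. Let $\Lambda_w$ be the union of those blocks which have more than half of their sites in $\Lambda$. Thus $\Lambda_1=\Lambda$. The following two lemmas are proved in the Appendices.

\begin{lemma}\label{chain}
There are at most $e^{C(K_0)n}$ tame sets with $|\partial\Lambda|=n$. Let $X$ be a process indexed by unions of $w$-blocks, with $X(\emptyset)=0$, such that $X(U)-X(U')$ is $K\sqrt{|U\triangle U'|}$-subgaussian. Then
\[
\E\max_{\Lambda\ \mathrm{tame}}|X(\Lambda_w)|/|\partial\Lambda|\le C(K_0)\,Kw^{-1/4}.
\]
\end{lemma}

\begin{lemma}\label{density}
There are random variables $\phi_v\ge0$ of mean $s$ such that $\phi(U)=\sum_{v\in U}\phi_v$ satisfies
\begin{equation}\label{sandwich}
\E e^{h(U)-\phi(U)}\le1,\qquad\E e^{\phi(U)-m(U)}\le1\qquad\text{for all }U\subset\TT.
\end{equation}
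For fixed $K_0$ and $\eps>0$, the probability that $\big|\phi(\Lambda)-s|\Lambda|\big|\le\eps M|\partial\Lambda|$ for all tame $\Lambda$ tends to one as $Q\to\infty$, uniformly in $L$, $B$ and $T$.
\end{lemma}

In particular $\E h(U)\le s|U|\le\E m(U)$. The $2d\ell^{d-1}$ spins adjacent to a cube of side $\ell$ carry entropy at most $M$ each. By the Markov property it follows that $0\le u_\ell\le2d$.

Given a configuration $\sigma'$, let $D=\{v\in B:\sigma'_v\ne\sigma_v\}$. Say that $\Lambda\subset B$ is \emph{walled} if every bond of $\partial\Lambda$ has its inner end in $D$ and its outer end outside $D$.

Call two bonds adjacent if they lie on a common unit square, and call the components of $\partial D$ in $\Z^d$ \emph{contours}. A contour $\gamma$ meets every unit square in an even number of bonds. It is therefore the boundary of a unique finite set $\mathrm{int}\,\gamma$, which lies in $B$. The set $D$ is the sum modulo two of these interiors. For $r$ a power of two, let $D_r$ be the sum modulo two of the interiors having at least $r^d$ sites, and put $n_r=|\partial D_r|$.

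The set $D_r$ is walled. To see this, take two distinct contours $\gamma,\gamma'$. By connectedness, all ends of bonds of $\gamma'$ lie on one side $S$ of $\gamma$, and all ends of bonds of $\gamma$ lie on one side $S'$ of $\gamma'$. Then $S^c\cap S'^c$ has no boundary, so it is empty. If $S'=\mathrm{int}\,\gamma'$, this forces $\mathrm{int}\,\gamma\subset\mathrm{int}\,\gamma'$. So erasing the small contours changes nothing at the ends of the bonds of the large ones.

We have $D_1=D$, and $D_r=\emptyset$ once $r$ exceeds the side of $B$. The isoperimetric inequality $|\gamma|\ge|\mathrm{int}\,\gamma|^{1-1/d}$ gives
\begin{equation}\label{iso}
|D_r\triangle D_{2r}|\le2r\,n_r,\qquad\text{and either $n_r=0$ or $n_r\ge r^{d-1}$}.
\end{equation}

\begin{prop}\label{walls}
Let $0<\eta\le1$ and $Q\ge Q_0(\eta)$, and let $B$ have side $\ell\le L/2$. With probability at least $3/4$, for all $n>0$,
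\[
\mu_B^\sigma\big\{n_r\ge\max(n,\eta|B|/r^2)\text{ for some }r\big\}\le\exp\big(10\,u_\ell M\ell^{d-1}+10-bn/20\big).
\]
\end{prop}

\begin{proof}
If $n_r\ge\eta|B|/r^2$, then $D_r$ is tame with $K_0=C/\eta$. Indeed, a path of length $C|B|/r^{d-1}\le Cn_r/\eta$ passes within distance $Cr$ of every site of $B$. Each contour $\gamma$ of $D_r$ can be added by a detour of length $Cr+C|\gamma|\le C'|\gamma|$. So it suffices to sum, over tame $\Lambda$ with $|\partial\Lambda|\ge n$, the probability that $\Lambda$ is walled.

Let $\Lambda^+$ be $\Lambda$ together with its neighbours. If $\Lambda$ is walled, the spins in $\Lambda^+\setminus\Lambda$ are fixed, and the sum over the other spins factorises:
\begin{equation}\label{factor}
\mu_B^\sigma\{\Lambda\text{ walled}\}=G(\Lambda)\exp\big(Y(\Lambda)+h(B\setminus\Lambda^+)-h(B)\big).
\end{equation}
Here $G(\Lambda)=Z_\Lambda^{-1}\sum_\omega e^{H_\Lambda(\omega)+H_{\partial\Lambda}(\omega,\sigma)}$, summed over configurations $\omega$ in $\Lambda$ which differ from $\sigma$ at every inner end of $\partial\Lambda$.

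Condition on $\sigma$ and on all entries of $g$ except those appearing in the terms $H_{\partial\Lambda}(\omega,\sigma)$. These remaining entries do not occur in $H(\sigma)$. Their conditional density with respect to the Gaussian law is thus proportional to $1/Z$, which is decreasing in each of them, while $G$ is increasing. By the Harris inequality, $\E G(\Lambda)\le e^{b|\partial\Lambda|/2}$.

Fix $\eps=\kappa/(320d)$, so that $4\eps M\le b/40$. With probability tending to one as $Q\to\infty$, all tame $\Lambda$ satisfy
\begin{align*}
Y(\Lambda)&\le s|\Lambda|-(0.6\,b-\eps M)|\partial\Lambda|, &\phi(\Lambda)&\ge s|\Lambda|-\eps M|\partial\Lambda|,\\
\ln G(\Lambda)&\le(b/2+\eps M)|\partial\Lambda|, & h(B\setminus\Lambda^+)&\le\phi(B\setminus\Lambda^+)+\eps M|\partial\Lambda|.
\end{align*}
The first line follows from Lemmas \ref{tension}, \ref{chain} and \ref{density}. Each inequality in the second line fails with probability at most $e^{-\eps M|\partial\Lambda|}$, and this can be summed over tame sets.

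Put $\Omega=\phi(B)-h(B)$. Since $\phi(B\setminus\Lambda^+)\le\phi(B)-\phi(\Lambda)$, the volume terms in (\ref{factor}) cancel, and we obtain
\[
\mu_B^\sigma\{\Lambda\text{ walled}\}\le\exp(\Omega-3b|\partial\Lambda|/40).
\]
For large $Q$ the sum over tame sets with $|\partial\Lambda|\ge n$ is at most $e^{\Omega-bn/20}$. Finally, $\E\Omega=u_\ell M\ell^{d-1}$, and the negative part of $\Omega$ has mean at most one by (\ref{sandwich}). So $\Omega\le10(\E\Omega+1)$ with probability at least $0.9$.
\end{proof}

\subsection{Frozen and molten cavities}

\begin{prop}\label{frozen}
There is $c_1=c_1(d,\kappa)>0$ with the following property. Let $0<\delta_0\le\delta\le1$ and $Q\ge Q_0(\delta_0)$. If $u_\ell\le c_1\delta^{1-1/d}$, then for a cube $B$ of side $\ell$ and large $L$,
\begin{equation}\label{stable}
\mu_B^\sigma\{|D|\ge\delta|B|\}\le\exp\big(-c_1\delta^{1-1/d}M\ell^{d-1}\big)
\end{equation}
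outside an event of probability $\exp(-c\,\delta^2M\ell^{d-2})$. Consequently, for all $\ell$,
\begin{equation}\label{F}
1-q_\ell\le Cu_\ell^{d/(d-1)}+2\delta_0 .
\end{equation}
\end{prop}

\begin{proof}
Take $\eta=\delta_0/10$ and $n=(\delta/10)^{1-1/d}\ell^{d-1}$. If $n_r<\max(n,\eta|B|/r^2)$ for all $r$, then (\ref{iso}) gives
\[
|D|\le\sum_r2r\,n_r\le4\eta|B|+4n^{d/(d-1)}<\delta|B| .
\]
Let $W$ be the logarithm of the left side of (\ref{stable}). Put $\Delta=\delta^{1-1/d}M\ell^{d-1}$, and choose $c_1=\kappa/(8000d)$, so that $bn/20\ge20c_1\Delta$. By Proposition~\ref{walls}, $W\le-8c_1\Delta$ with probability at least $3/4$.

Now $W$ is a difference of two functions of the form (\ref{lip}). So $W-\E W$ is $C\sqrt{M\ell^d}$-subgaussian. For large $Q$ this scale is much smaller than $\Delta$. Hence $\E W\le-2c_1\Delta$ and $\PP(W>-c_1\Delta)\le\exp(-c\Delta^2/(M\ell^d))$.

This proves (\ref{stable}), and gives $1-q_\ell\le2\delta$. To obtain (\ref{F}), take $\delta=\max(\delta_0,(u_\ell/c_1)^{d/(d-1)})$; if this exceeds one there is nothing to prove.
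\end{proof}

\begin{prop}\label{molten}
Let $\eps,\delta\in(0,1)$ and $Q\ge Q_0(\eps,\delta)$. If $u_\ell\ge\eps$, then $V(\delta)\ge c(\eps,\delta)M/\ell$.
\end{prop}

\begin{proof}
Here $\ell$ is fixed, $L\to\infty$, and $B$ is a cube of side $L/2$. We show that
\begin{equation}\label{goal}
\mu\{\sigma':R_B(\sigma,\sigma')\ge\delta\}\le e^{-c(\eps,\delta)MN/\ell}
\end{equation}
with probability at least $1/2$. By Lemma~\ref{conc} it then holds, with a smaller constant, with probability tending to one. The torus is a disjoint union of $2^d$ such cubes, so the proposition follows.

Let $\eta$ be a sufficiently small constant multiple of $\eps\delta$. With probability tending to one, changing the spins outside $B$ changes the conditional law inside $B$ by a factor at most $e^{o(N)}$. So the laws of $D$ under $\mu$ and under $\mu_B^\sigma$ agree up to this factor. Apply Proposition~\ref{walls} to $B$ with $n=\eta|B|/\ell$, recalling that $u_{L/2}\le2d$. Up to a $\mu$-weight $e^{-c\eta MN/\ell}$, we may then restrict to those $\sigma'$ for which $n_r\le\eta|B|\max(1/\ell,1/r^2)$ for all $r$.

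Take such a $\sigma'$ with $R_B\ge\delta$, and take $r\in[\ell,2\ell)$. Then $n_r\le\eta|B|/\ell$, and $|D\triangle D_r|\le8\eta|B|$ by (\ref{iso}). With $p=\ell+2$, it follows that
\[
|D\triangle(D+y)|\le C\eta N\qquad\text{for }|y|_\infty\le p .
\]
Call a site \emph{exceptional} if it lies in some cube of side $p$ in which at least half of the sites are on the other side of $\partial D$. Summing over $y$ shows that there are at most $C\eta N$ exceptional sites.

Tile $\Z^d$ periodically by cells of side $p$. Each cell consists of an inner cube of side $\ell$ and a frame. By averaging, we can choose the offset so that at most $C\eta N/\ell$ exceptional sites lie on frames. Keep the cells contained in $B$ which have more than half of their sites outside $D$. They cover at least $\delta|B|-C\eta N-o(N)\ge\delta|B|/2$ sites, and every site of $D$ in them is exceptional. Let $S$ be the union of their frames. We have shown that
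\begin{equation}\label{agree}
\sigma'=\sigma\text{ on }S\setminus S',\qquad\text{for some }S'\subset S\text{ with }|S'|\le C\eta N/\ell .
\end{equation}

Now fix any offset and any $J$ cells in $B$ whose union $U$ has at least $\delta|B|/2$ sites. Let $S$ be the union of their frames. By the Markov property and (\ref{sandwich}),
\[
\E m(S)=\E m(U)-J\ell^ds_\ell\ge J\ell^d(s-s_\ell)\ge2c_2\eps\delta MN/\ell
\]
for some $c_2=c_2(d)>0$ and large $L$. By Lemma~\ref{conc}, the probability that $m(S)<c_2\eps\delta MN/\ell$ is at most $\exp(-c\,\eps^2\delta^2MN/\ell^2)$. There are at most $p^d2^{N/p^d}$ choices of offset and cells. So for large $Q$, with probability tending to one, this happens for none of them.

Next, $\E e^{m(S)-m(S\setminus S')}=Q^{|S'|}$, and there are at most $e^{CN/\ell}$ pairs $(S,S')$. By Markov's inequality, with probability tending to one the total weight of the configurations (\ref{agree}) is at most
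\[
\sum_{S,S'}e^{-m(S\setminus S')}\le\exp\big[(-c_2\eps\delta M+C\eta M+C)N/\ell\big].
\]
For small $\eta$ and large $Q$ this proves (\ref{goal}).
\end{proof}

\begin{lemma}\label{pin}
If $q<q_\ell$, then $V(q)\le dM/\ell$.
\end{lemma}

\begin{proof}
Let $S$ be a grid of at most $dN/\ell+o(N)$ sites whose complement consists of non-adjacent cubes of side $\ell$. A sample of $\mu(\cdot\mid\sigma_S)$ has mean overlap at least $q_\ell-o(1)$ with $\sigma$. So with probability bounded away from zero, $\mu(R\ge q\mid\sigma_S)$ is bounded away from zero. Also $m(S)\le M|S|+\ln N$ with probability at least $1-1/N$. Hence $-\ln\mu\{R\ge q\}\le dMN/\ell+o(N)$ with probability bounded away from zero. By Lemma~\ref{conc} the same bound holds for the mean.
\end{proof}

Combining the last two statements, there is an integer $K(\eps,\delta)$ such that for $Q\ge Q_0(\eps,\delta)$,
\begin{equation}\label{Mlt}
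u_\ell\ge\eps\quad\Longrightarrow\quad q_{\ell'}\le\delta\ \text{ for all }\ell'\ge K(\eps,\delta)\,\ell .
\end{equation}
In particular,
\begin{equation}\label{small}
u_\ell<\eps\qquad\text{whenever }K(\eps,1/2)\,\ell<\xi .
\end{equation}

\subsection{The transition: proof of Theorems \ref{T1} and \ref{T2}}

By (\ref{F}) there is $\eps_*=\eps_*(d,\kappa)\in(0,1)$ such that $u_\ell\le\eps_*$ implies $q_\ell\ge3/4$.

\emph{Entropy and length.} If $\xi<\infty$, then $u_\xi>\eps_*$, and Proposition~\ref{molten} gives $s_c\ge cM/\xi$. Lemma~\ref{pin} gives $s_c\le dM/\ell$ for every $\ell<\xi$, and in any case $s_c\le s\le M$. This proves (\ref{mosaic}). In particular $s_c=0$ exactly when $\xi=\infty$.

\emph{The jump.} Let $\delta>0$ be arbitrary and $Q$ large. If $\xi<\infty$, then (\ref{Mlt}) with $\ell=\xi$ gives $q_{\ell'}\le\delta$ for all large $\ell'$. If $\xi=\infty$, then (\ref{small}) with a small $\eps$, followed by (\ref{F}), gives $q_\ell\ge1-\delta$ for all $\ell$. This proves Theorem~\ref{T1}(b). Since $q_\ell\ge1-T$, it also shows that $\xi=\infty$ for $T<1-\delta$.

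\emph{Definition of $T_K$.} Let $T_K$ be the supremum of the temperatures in $[0.9,2]$ at which $\xi=\infty$. At all these temperatures $u_\ell<\eps_*/2$ for every $\ell$, by (\ref{small}). Lemma~\ref{basic} therefore gives
\[
u_\ell(T)\le\eps_*/2+C\ell\,|T-T_K| .
\]
So $q_\ell\ge3/4$ for all $\ell\le c/|T-T_K|$. Thus $\xi=\infty$ at $T_K$, and $c/(T-T_K)\le\xi<\infty$ above it. Together with (\ref{mosaic}) this proves Theorem~\ref{T1}(a). Part (c) is contained in Lemma~\ref{basic}.

\emph{Upper bounds on $T_K$ and $\xi$.} It remains to show that for every small $\delta_0>0$, $Q\ge Q_0(\delta_0)$ and $T\ge1$,
\begin{equation}\label{upper}
T-1\le C/\xi+C\delta_0 .
\end{equation}
Indeed, (\ref{upper}) gives $T_K\le1+C\delta_0$, so that $T_K\to1$. It then gives $\xi\le C/(T-T_K)$ for $T\ge T_K+\eps_Q$, provided $\eps_Q$ tends to zero slowly enough.

The conditional entropy $\E h(U)$ is supermodular in $U$ and translation invariant. On boxes it is therefore a convex function of each side length, vanishing at zero. So the entropy per site of a box increases with its sides.

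Cut a cavity of even side $\ell$ into boxes of sides at most $\ell/2$, using a randomly shifted grid of period $\ell/2+1$. Each site lies on the grid with probability at most $2d/\ell$. By Fano's inequality, the entropy of one spin in the cavity is on average at most $M(1-q_\ell)+\ln2$. Hence $s_\ell\le s_{\ell/2}+(2d/\ell)[M(1-q_\ell)+\ln2]$. By (\ref{F}),
\[
u_{\ell/2}\le f(u_\ell)+C\delta_0,\qquad f(u)=u/2+Cu^{d/(d-1)} .
\]
Choose $\eps_1$ so that $f'\le3/4$ on $[0,\eps_1]$, and let $\delta_0$ be small enough that $f+C\delta_0$ maps this interval into itself. The $j$-th iterate of $f$ at $\eps_1$ is at most $C2^{-j}$. The added errors sum to at most $4C\delta_0$.

If $\xi\le2K(\eps_1,1/2)$, then (\ref{upper}) is trivial. Otherwise (\ref{small}) provides a power of two $\ell\ge c\,\xi$ with $u_\ell\le\eps_1$; if $\xi=\infty$ it can be taken arbitrarily large. Iterating down to cubes of side one, we get $u_1\le C/\xi+C\delta_0$. By Fano's inequality and (\ref{F}) once more,
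\[
s=s_1+Mu_1\le M(1-q_1)+\ln2+Mu_1\le CM(1/\xi+\delta_0).
\]
Since $s\ge M(1-T^{-2})$, this proves (\ref{upper}). \qed

\subsection{Activated dynamics: proof of Theorem \ref{T3}}

\emph{Lower bound.} The stability of a cavity with a frozen boundary does not by itself make the dynamics slow, since the boundary moves too. We use the fact that a droplet of volume fraction $\delta$ costs $\delta^{1-1/d}$ in (\ref{stable}), whereas changing a fraction $\delta$ of the boundary can only gain an amount of order $\delta$.

Fix a small $\delta=\delta(d,\kappa)\le1/8$ and put $\delta'=2^{-d-1}\delta$. If $\xi\ge C$, then by (\ref{small}) there is an even $\ell\ge c\,\xi$ with $\ell^{-d}\le\delta$ and $u_\ell\le c_1\delta'^{\,1-1/d}$. If $\xi=\infty$, any large even $\ell$ will do. Call a cube $B$ of side $\ell$ \emph{good} for $\sigma$ if (\ref{stable}) holds with $\delta'$ in place of $\delta$, and if
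\[
\sum_{e\in\partial B}\big(\max|g_e|-3\sqrt M\big)_+\le\delta\sqrt M\,\ell^{d-1}.
\]
By Proposition~\ref{frozen} and Gaussian concentration, a cube fails to be good with probability at most $p_0=\exp(-cM\ell^{d-2})$.

Let $\mathcal D(\sigma,\tilde\sigma)$ be the largest fraction of disagreeing sites in any cube of side $\ell$. We claim that if every cube containing a disagreement is good for both configurations, then
\begin{equation}\label{gap}
\mathcal D(\sigma,\tilde\sigma)\notin[\delta,2\delta].
\end{equation}
Suppose otherwise. Some cube of side $\ell/2$ then contains at least $2\delta'\ell^d$ disagreements. Consider the cubes of side $\ell$ which contain it. They and their adjacent sites lie in a cube of side $3\ell$, which holds at most $2\cdot3^d\delta\ell^d$ disagreements. Each site is adjacent to at most a fraction $C/\ell$ of them. So one of them, $B$, has at most $C\delta\ell^{d-1}$ disagreements on its adjacent sites.

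Since $B$ is good, the laws $\mu_B^\sigma$ and $\mu_B^{\tilde\sigma}$ of the spins in $B$ differ by a factor at most $\exp(C\delta M\ell^{d-1})$. Consider the configurations in $B$ which differ from $\tilde\sigma$ at fewer than $\delta'\ell^d$ sites. Their weight under $\mu_B^{\tilde\sigma}$ is at least $1/2$. They all differ from $\sigma$ at more than $\delta'\ell^d$ sites, so their weight under $\mu_B^\sigma$ is at most $\exp(-c_1\delta'^{\,1-1/d}M\ell^{d-1})$. For small $\delta$ and large $Q$ this is a contradiction, and (\ref{gap}) follows.

Let $t=p_0^{-1/(2d+2)}$, which exceeds $\ell$. Run the dynamics with the same clocks and random choices, but suppress all updates outside a box $\mathcal B$ of side $C_1t$. Each update preserves $\mu$, so every configuration visited has the law of $\sigma$. The expected number of updates up to time $t$ is $t|\mathcal B|$. Hence, outside an event of probability $Ct^{2d+1}p_0=C/t$, all cubes meeting $\mathcal B$ are good for all configurations visited.

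On this event $\mathcal D(\sigma(0),\sigma(\cdot))$ starts at zero, jumps by at most $\ell^{-d}\le\delta$, and obeys (\ref{gap}). So it stays below $\delta$.

The true and the modified dynamics can differ on the central cube of side $\ell$ only if clocks have rung in succession along a path from $\mathcal B^c$ to that cube. For a large constant $C_1$, this has probability at most $\ell^de^{-t}$. Therefore $\Phi(t)\ge1-2\delta>1/2$. This gives $\ln\tau\ge cM\xi^{d-2}$, and $\tau=\infty$ if $\xi=\infty$. By Theorem~\ref{T2}, the condition $\xi\ge C$ holds for $T_K<T\le T_K+c$.

\medskip\emph{Upper bound.} This part follows standard arguments \cite{MS,Mar}. Let $\xi<\infty$. By (\ref{Mlt}) there is $\ell\le C\xi$ with $q_\ell\le1/4$. Let $B$ be a cube of side $\ell$, and let $\Gamma$ be the smallest spectral gap of the dynamics in $B$ over all boundary conditions. Let $\Pi$ be conditional expectation given the spins outside $B$.

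The generator $-\mathcal L$ of the full dynamics satisfies $\mathcal L\ge\Gamma(1-\Pi)$ on $L^2(\mu)$. So
\[
e^{-t\mathcal L}\le(1+t\mathcal L)^{-1}\le\Pi+(1+t\Gamma)^{-1}.
\]
Apply this to the indicators of $\{\sigma_v=i\}$, sum over $i$ and average over $v\in B$. We get $\Phi(t)\le q_\ell+\E(1+t\Gamma)^{-1}$.

To bound $\Gamma$, number the sites of $B$ lexicographically. Let $W_j$ be the sum of $2\sqrt b\max|g_e|$ over the bonds joining two different groups among $\{<j\}$, $\{j\}$ and $\{>j\}$. Put $W=\max_jW_j$. Each sum has at most $C\ell^{d-1}$ terms, so $\E W\le CM\ell^{d-1}$ by Gaussian concentration. Any cavity measure is within a factor $e^{\pm W}$ of a product measure over the three groups.

Transform one sample of the cavity measure into an independent one, site by site. The law of the $j$-th step is at most $e^{5W}$ times the law of an equilibrium heat-bath update at $j$. The Cauchy--Schwarz inequality gives $\Gamma^{-1}\le\ell^de^{5W}$. Hence $\Phi(t)\le1/2$ at $t=\exp(CM\ell^{d-1})$. \qed

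\section{Discussion and Conclusion}\label{s4}

\subsection{Entropy crisis in finite dimensions}

The freezing which Fyodorov and Bouchaud found for one particle in a long-range landscape has a counterpart in a many-body system with independent, local disorder. Arguments that such a transition is always avoided in three dimensions \cite{Moore,AB} therefore cannot apply to all short-range models. Our results say nothing about models with few states per site, such as the Ising spin glass in a field.

The mosaic theory writes $\xi\sim s_c^{-1/(d-\theta)}$, where $\ell^\theta$ is the cost of an interface. Eq.~(\ref{mosaic}) shows that $\theta=d-1$ in the present model. The value $\theta=d/2$ proposed in \cite{KTW}, and the resulting law $\xi\sim(T-T_K)^{-2/d}$, are both excluded here.

\subsection{The Vogel--Fulcher law}

In three dimensions Theorems \ref{T2} and \ref{T3} give $\ln\tau\ge cM^2/s_c$ near $T_K$. This is the Adam--Gibbs relation as a lower bound. The two exponents in Theorem~\ref{T3} have different origins in the proof. The larger one, $d-1$, is the area of a cut through a typical cavity. The smaller one, $d-2$, is the probability cost of a rare region in which the disorder cancels the surface tension. If relaxation starts in such regions and then spreads fast enough, the Vogel--Fulcher form would be exact in $d=3$. We leave this as a conjecture.

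\subsection{Final remarks}

Several points are not settled. For $T_K<T<T_K+\eps_Q$ we know that $\xi$ is finite, but we have no explicit upper bound on it. We expect $\xi\le C/(T-T_K)$ there as well; our argument lacks a lower bound on the specific heat of the liquid. We have not excluded further transitions in $[1-\eps_Q,T_K]$, nor proved that the free energy is singular at $T_K$. The value of $Q_0$ is very large. The restrictions on $\kappa$ and the lower limit on $T$ come from Lemma~\ref{site}, and are probably not essential. The assumption $d\ge3$ enters as it does for the random field Ising model.

\section*{Appendix A: Proof of Lemma \ref{chain}}

The argument is the coarse-graining of Chalker \cite{Cha} and of Fisher, Fr\"ohlich and Spencer \cite{FFS}; see also \cite{DZ}. In both Appendices constants may depend on $K_0$.

Let $\Lambda$ be tame with $|\partial\Lambda|=n$. The isoperimetric inequality in each block gives
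\begin{equation}\label{layer}
|\Lambda\triangle\Lambda_w|\le Cwn .
\end{equation}
We have $|\Lambda|\le\min(n^{d/(d-1)},N/2)$. So $\Lambda_w$ is empty if $w>2\sqrt n$ or $w=L$.

Consider a face separating a block of $\Lambda_w$ from a block outside it. Both $\Lambda$ and its complement fill at least a quarter of the union of the two blocks. That union therefore contains at least $cw^{d-1}$ bonds of $\partial\Lambda$. Hence there are at most $J=\lfloor Cn/w^{d-1}\rfloor$ such faces. If $J=0$ then $\Lambda_w$ is empty.

Otherwise, each face belongs to a block visited by the path in the definition of tameness. The faces can thus be encoded by $J$ successive points of the path, with repetitions allowed, and one of $C$ labels for each point. The displacements between successive points have total length at most $K_0n$. The faces determine $\Lambda_w$ up to complement. So the number of possible sets $\Lambda_w$ is at most
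\[
C^J\binom{\lceil K_0n\rceil+dJ}{dJ}\le\exp\big(Cnw^{1-d}\ln2w\big)\le\exp\big(Cnw^{-3/2}\big),
\]
because $d\ge3$. The case $w=1$ is the first claim.

By (\ref{layer}), $X(\Lambda_w)-X(\Lambda_{2w})$ is $CK\sqrt{wn}$-subgaussian. For $y\ge C$ and $w\le2\sqrt n$, the probability that its absolute value exceeds $yKnw^{-1/4}$ for some tame $\Lambda$ with $|\partial\Lambda|=n$ is at most
\[
2\exp\big[(C-cy^2)\,nw^{-3/2}\big]\le2\exp(-c'y^2n^{1/4}).
\]
Sum this over the scales $w,2w,\dots$ up to $2\sqrt n$, and then over $n$. We find that $\max_\Lambda|X(\Lambda_w)|/|\partial\Lambda|$ exceeds $CyKw^{-1/4}$ with probability at most $Ce^{-cy^2}$. Integrating in $y$ completes the proof. \qed

\section*{Appendix B: Proof of Lemma \ref{density}}

Given any ordering of the sites, put $i_v=-\ln\mu(\sigma_v\mid\text{earlier spins})\ge0$ and $i(U)=\sum_{v\in U}i_v$. Then $i(\TT)=h(\TT)$. Fix the spins in $U$ and sum over the others in reverse order. This shows that
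\begin{equation}\label{rule}
\E e^{i(U)-m(U)}=1,\qquad\E e^{i(U)}=Q^{|U|}.
\end{equation}
The first identity, applied to $U^c$, reads $\E e^{h(U)-i(U)}=1$. We choose an ordering which makes $i$ a sum of local terms, and then average over its translates.

Fix an origin $z$. For $0\le k\le\log_2L$, let $P_k$ be the set of sites $v$ such that some coordinate of $v-z$ is divisible by $2^k$. For larger $k$ let $P_k$ be empty. The sites of $P_k\setminus P_{k+1}$ have \emph{level} $k$. Put $\theta=1/(8d+8)$, and let $w_k$ be the largest power of two not exceeding $\max(1,2^k(M2^k)^{-\theta})$. Then
\[
r_k:=2^{k+1}/w_k\le4(M2^k)^\theta .
\]
Order the sites by decreasing level. Within level $k$, list them one $w_k$-block after another. Do this in the same way relative to each origin $z$, and call the resulting field $i^z$. Define
\[
\phi_v=N^{-1}\sum_zi^z_v .
\]
By translation invariance $\E\phi_v=s$. Jensen's inequality and (\ref{rule}) give (\ref{sandwich}).

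Let $X^z_k(U)$ be the sum of $i^z_v-\E i^z_v$ over the sites of level $k$ in $U$. Let $S^z$ be the union over $k$ of the sites of level $k$ in $\Lambda\triangle\Lambda_{w_k}$, the blocks being aligned with $z$. Then
\begin{equation}\label{split}
\big|\phi(\Lambda)-s|\Lambda|\big|\le\frac1N\sum_z\Big[\sum_k|X^z_k(\Lambda_{w_k})|+i^z(S^z)+\E\, i^z(S^z)\Big].
\end{equation}

\emph{Whole blocks.} Given the spins on $P_{k+1}$, the components of its complement are independent. Each has at most $2^{(k+1)d}$ sites and meets at most $r_k^d$ blocks. No table touches two of them. The sum of $i^z_v$ over the level-$k$ sites of one block equals $h(U_1)-h(U_2)$. Here $U_1$ and $U_2$ are the sites of the relevant component still unlisted before and after that block. By (\ref{lip}), this sum is a $C\sqrt{M2^{kd}}$-Lipschitz function of the tables touching the component.

A signed sum over $j$ blocks therefore has squared Lipschitz constant at most $CM2^{kd}r_k^d\,j\le CMr_k^{2d}\,jw_k^d$. By Lemma~\ref{conc}, we may apply Lemma~\ref{chain} to $X^z_k$ with $K=C\sqrt M\,r_k^d$. For every $z$ we obtain
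\[
\sum_k\E\max_\Lambda\frac{|X^z_k(\Lambda_{w_k})|}{|\partial\Lambda|}\le C\sqrt M\sum_kr_k^{d+1}2^{-k/4}\le CM^{5/8}.
\]
By Markov's inequality, the first term in (\ref{split}) contributes at most $\eps M|\partial\Lambda|/2$ for all tame $\Lambda$, with probability tending to one.

\emph{Boundary layers.} At most $C|\partial\Lambda|$ sites of $\Lambda\triangle\Lambda_w$ lie on the faces of their $w$-blocks. To see this, follow the line which crosses the block from such a site. Either it contains a bond of $\partial\Lambda$, or all its $w$ sites lie in $\Lambda\triangle\Lambda_w$. The number of lines of the second kind is controlled by (\ref{layer}).

Now take $z$ uniformly at random and condition on $z$ modulo $w_k$, which fixes $\Lambda_{w_k}$. A site can belong to $P_k$ only if it lies on a face of its block, and it then does so with probability at most $dw_k/2^k$. Levels with $w_k=1$ contribute nothing to $S^z$. For the others $w_k/2^k\le(M2^k)^{-\theta}$. Hence
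\[
N^{-1}\sum_z|S^z|\le CM^{-\theta}|\partial\Lambda| .
\]
By (\ref{rule}) and Jensen's inequality, $\E\,i^z(S^z)\le M|S^z|$ and
\[
\E\exp\Big(N^{-1}\sum_z\big[i^z(S^z)-M|S^z|\big]\Big)\le1 .
\]
So the last two terms in (\ref{split}) contribute at most $(CM^{1-\theta}+\sqrt M)|\partial\Lambda|$, except with probability $e^{-\sqrt M|\partial\Lambda|}$. The sum of these probabilities over all tame sets tends to zero as $Q\to\infty$. \qed

\end{document}
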